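# THE DE FINETTI–FENCHEL PROBLEM IN VECTOR OPTIMIZATION WITH DOMINATION STRUCTURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lagrange duality of Bao, Le, Tammer and Tuan for weakly nondominated solutions requires an objective that is convex with respect to a variable domination structure. We determine how far this hypothesis reaches when the objective and the structure may be chosen. The order induced by any continuous semistrictly quasiconvex function on a bounded open convex subset of $\mathbb R^n$ is exactly the weak domination relation of a problem that satisfies their assumptions and has $2n+2$ continuous objectives. For $n\ge2$ this number cannot be lowered, even for Lipschitz, strictly quasiconvex functions. If only the solution sets over convex feasible sets are to be preserved, then $n+1$ continuous objectives suffice for every convex preference with open graph, transitive or not, and this number is optimal for that class.

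**Keywords.** Vector optimization; Variable domination structure; Duality; Quasiconvex function; Convexification.

**2020 Mathematics Subject Classification.** 90C29, 90C46, 26B25, 52A41.

## 1. INTRODUCTION AND NOTATIONS

A variable domination structure $\mathcal K$ attaches to each outcome $y$ the set $y+\mathcal K(y)$ of outcomes that it dominates. Optimality and duality for cone-valued structures are treated in Eichfelder's book [7]. Bao, Le, Tammer and Tuan [3] allow values that are not cones. They prove strong Lagrange duality for $\mathcal K$-convex objectives $f$, that is, when $x\mapsto f(x)+\mathcal K(f(x))$ has a convex graph. Which problems can be put into this form?

For one objective and the usual order, this is the problem of de Finetti [6] and Fenchel [9]: when does a quasiconvex function induce the same order as a convex one? Often it does not. Kannai [11] gives criteria, and Rockafellar [14] gives a positive result under second-order smoothness and strong convexity. A related question about the parallel sections of a convex body is studied by Feldman [8]. Ordering cones, fixed or variable, do not enlarge the convexifiable class (Remark 2.1).

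We show that the non-conic structures of [3] remove the obstruction on bounded domains, and we find the exact cost. Every continuous semistrictly quasiconvex function on a bounded open convex subset of $\mathbb R^n$ is represented by a continuous $\mathcal K$-convex function with $2n+2$ components (Theorem 3.1). For every $n\ge2$, some Lipschitz function needs that many (Theorem 4.1). The same number governs whether the dual problem of [3] can recognize all lower bounds of a quasiconvex program (Corollary 5.1). To our knowledge, no finite upper bound was known.

The count is $2n+2=(n-1)+(n+2)+1$. In the worst case, $n-1$ coordinates are needed to separate the points of a level set, $n+2$ to record the level, and one for the direction of scalarization. The middle term comes from the geometry of caps of convex bodies, as in Bronshtein's entropy estimates [5]. We also use a snowflake curve in the sense of Assouad [1] and Minty's parametrization of monotone sets [12].

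Section 2 fixes the setting. Sections 3 and 4 contain the upper and lower bounds. Section 5 draws the consequences for duality and treats nontransitive preferences, and Section 6 concludes.

We write $|\cdot|$ for the Euclidean norm, $\mathcal B$ for the open unit ball, $d_H$ for the Hausdorff distance and $\sigma_L$ for the support function of $L$. The letters $c,C$ denote positive constants that may change from line to line.

## 2. PRELIMINARIES

Throughout, $\Omega\subseteq\mathbb R^n$ is nonempty, open and convex. For $\mathcal K:\mathbb R^m\rightrightarrows\mathbb R^m$ we use the conditions of [3]:

- (C1) Each $\mathcal K(y)$ is closed, differs from $\{0\}$ and $\mathbb R^m$, and satisfies $\mathcal K(y)\cap(-\mathcal K(y))=\{0\}$.
- (C2) Some $k\in\bigcap_y\operatorname{int}\mathcal K(y)$ satisfies $\mathcal K(y)+(0,\infty)k\subseteq\operatorname{int}\mathcal K(y)$ for all $y$.
- (C3) No $\mathcal K(y)$ contains a line parallel to $k$.

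The associated scalarization is $T_\xi(y):=\inf\{t\in\mathbb R: tk\in y+\mathcal K(y)-\xi\}$.

**Definition 2.1.** A *model with $m$ objectives* is a pair $(f,\mathcal K)$ such that $f:\Omega\to\mathbb R^m$ is continuous, $\mathcal K$ satisfies (C1)–(C3), and $\mathcal E(x):=f(x)+\mathcal K(f(x))$ has a convex graph. We write $x\prec_f z$ if $f(z)\in\operatorname{int}\mathcal E(x)$. The model *represents* $u:\Omega\to\mathbb R$ if
$$x\prec_f z\iff u(x)<u(z)\qquad(x,z\in\Omega).$$

A point $z\in\mathcal S\subseteq\Omega$ is a *weakly nondominated solution* on $\mathcal S$ if no $x\in\mathcal S$ satisfies $x\prec_f z$. A quasiconvex function $u$ is *semistrictly quasiconvex* if $u(x)<u(z)$ implies $u<u(z)$ on the open segment $(x,z)$.

For a model, put
$$H(x,\xi):=T_\xi(f(x)),\qquad \mathcal U:=\{(x,\xi): x\in\Omega,\ \xi\in\operatorname{int}\mathcal E(x)\}.$$

**Lemma 2.1.** *The set $\mathcal U$ is open and convex, and $\mathcal U=\{H<0\}$. The function $H$ is convex and satisfies $H(x,\xi+sk)=H(x,\xi)-s$ and $H(x,f(x))=0$. It is finite and Lipschitz near each point $(x,f(x))$.*

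*Proof.* By [13, Theorem 6.8], $\mathcal U$ is the interior of the graph of $\mathcal E$. Convexity of $H$ and the translation formula follow from the definition. Condition (C2) gives $\mathcal U=\{H<0\}$, and (C3) gives $H>-\infty$. By (C1), $0\in\mathcal K(y)\setminus\operatorname{int}\mathcal K(y)$, so $H(x,f(x))=0$. Finally, $(x,f(x)+k)\in\mathcal U$. Hence $H<1$ near $(x,f(x))$, which implies the Lipschitz property. □

**Lemma 2.2.** *Let $F:\Omega\to\mathbb R^N$ be continuous and injective. Let $h:\Omega\times\mathbb R^N\to\mathbb R$ be such that $h(x,w)-\frac12|w|^2$ is jointly convex and $h(x,F(x))=|F(x)|^2$. Then $f:=(F,|F|^2)$ belongs to a model with $H(x,(w,\tau))=h(x,w)-\tau$.*

*Proof.* Set $\mathcal K(f(x)):=\operatorname{epi}h(x,\cdot)-f(x)$, and set $\mathcal K(y):=\{(v,s):s\ge|v|\}$ for $y\notin f(\Omega)$. This is well defined because $f$ is injective. The graph of $\mathcal E$ is $\operatorname{epi}h$. Conditions (C2) and (C3) hold with $k=e_{N+1}$, since $h(x,\cdot)$ is finite and continuous. If $\pm(v,s)\in\mathcal K(f(x))$, strict convexity of $h(x,\cdot)$ gives $v=0$ and then $s=0$. Thus (C1) holds. □

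**Remark 2.1.** The closures of parallel nonempty sections of $\mathcal U$ have the same recession cone. This has two consequences.

1. The function $x_1/x_2$ on the open positive quadrant has no representing model, since its strict sublevel sets are distinct cones. So boundedness cannot be omitted from Theorem 3.1.

2. If $\mathcal K$ is cone-valued, it equals one cone $Q$ on $f(\Omega)$. Suppose such a model represents a nonconstant, continuous, semistrictly quasiconvex $u$, and take $\ell\in Q^*\setminus\{0\}$. Then $\ell\circ f$ is convex and strictly increases with $u$. By continuity, it is constant on each nonminimal level. If $\mu$ is its infimum over the nonminimizers, the convex function $\max\{\ell\circ f,\mu\}$ induces the same order as $u$.

## 3. A CONVEXIFICATION METHOD USING DOMINATION STRUCTURES

The first lemma gives every chain of convex sets in a bounded region a Hölder parametrization.

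**Lemma 3.1.** *If $L\subseteq L'$ are nonempty compact convex sets in $\mathbb R^n$ and $\operatorname{diam}L'\le1$, then*
$$\operatorname{vol}(L'+\mathcal B)-\operatorname{vol}(L+\mathcal B)\ge c_n\,d_H(L,L')^{(n+1)/2}.$$

*Proof.* Put $\delta=d_H(L,L')\le1$. Choose a unit vector $\theta$ and $x\in L'$ with $\langle\theta,x\rangle=\sigma_L(\theta)+\delta$. The cap $\{y\in x+\mathcal B:\langle\theta,y-x\rangle>1-\delta\}$ lies in $L'+\mathcal B$ and misses $L+\mathcal B$. It contains an open cone of height $\delta$ and base radius $\sqrt\delta$. □

The next lemma is a one-sided form of Assouad's snowflake embedding of an interval [1]. We include a proof for completeness.

**Lemma 3.2.** *For each integer $d\ge1$ and each $\Lambda>0$, there is a continuous $\gamma:[0,1]\to\mathbb R^{d+1}$ with*
$$|\gamma(t)-\gamma(t')|\ge\Lambda|t-t'|^{1/d}$$
*whose first coordinate vanishes at $0$ and is positive on $(0,1]$.*

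*Proof.* Let $\lambda\ge2$. Join the vertical segments $\{4i\}\times[-2\lambda+\pi,2\lambda-\pi]$, $i\in\mathbb Z$, alternately above and below by semicircles of radius $2$. Let $\Theta(s,y)$ be the point at arc length $s$ along this curve and signed normal distance $y$.

The map $\Theta$ is a $2$-Lipschitz homeomorphism from $\mathbb R\times(-\frac32,\frac32)$ onto the open $\frac32$-neighbourhood of the curve, and its inverse is locally $4$-Lipschitz. That neighbourhood contains the open ball of radius $\frac12$ about each point of $\Theta(\mathbb R\times[-1,1])$. Hence, on $\mathbb R\times[-1,1]$,
$$|\Theta(p)-\Theta(p')|\ge\tfrac14\min\{|p-p'|,1\}.$$
On this strip we also have $|\Theta_2|\le2\lambda$, and $\Theta_1(s,y)-s/\lambda$ is bounded.

On $Z:=\mathbb R\times[-1,1]^d$, apply $\Theta$ successively to the coordinate pairs $(s,y_1),\dots,(s,y_d)$ and then divide by $2\lambda$. This defines $\Psi:Z\to Z$. With $b=2\lambda^{d+1}$ and $\kappa=4^{-d}/(2\lambda)$, the function $\Psi_1(s,y)-s/b$ is bounded and
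$$|\Psi(p)-\Psi(p')|\ge\kappa\min\{|p-p'|,1\}.\tag{3.1}$$
Choose $\lambda$ so large that $\Psi$ is a contraction and $\kappa\ge b^{-1/d}$. Apply Banach's fixed point theorem to the continuous maps $\gamma:\mathbb R\to Z$ for which $\gamma_1(t)-t$ is bounded. It yields such a map with $\gamma(t)=\Psi(\gamma(bt))$. Put $R=\sup_t|\gamma_1(t)-t|$.

For $0<|t-t'|\le1$, let $j\ge0$ be least with $b^j|t-t'|\ge2R+1$. Then $|\gamma(b^jt)-\gamma(b^jt')|\ge1$, and (3.1) gives
$$|\gamma(t)-\gamma(t')|\ge\kappa^j\ge b^{-j/d}\ge c|t-t'|^{1/d}.$$
Start the curve at the last zero of $\gamma_1$ and multiply it by $\Lambda/c$. □

**Theorem 3.1.** (Upper bound) *If $\Omega$ is bounded, every continuous semistrictly quasiconvex $u:\Omega\to\mathbb R$ is represented by a model with $2n+2$ objectives for which $H$ is finite everywhere.*

*Proof.* We may assume $\operatorname{diam}\Omega\le1$.

*Step 1: a parameter for the levels.* Put $L(z):=\operatorname{cl}\{x\in\Omega:u(x)\le u(z)\}$ and $M:=\bigcap_zL(z)$. These sets are nonempty, compact and convex. If $z$ is a minimizer, then $L(z)=M$. Otherwise the open convex set $\{u<u(z)\}$ is dense in $L(z)$, and so
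$$\operatorname{int}L(z)=\{u<u(z)\},\qquad z\in\operatorname{bd}L(z),\qquad L(z)\ne M.$$

The map $z\mapsto L(z)$ is Hausdorff continuous. Indeed, the density just noted gives continuity from lower levels. If $x$ belongs to $\operatorname{cl}\{u\le s\}$ for all $s>u(z)$, then $[z,x)\subseteq\Omega$ and $u\le u(z)$ on $[z,x)$. Thus $x\in L(z)$, which gives continuity from higher levels.

Therefore
$$t(z):=\frac{\operatorname{vol}(L(z)+\mathcal B)-\operatorname{vol}(M+\mathcal B)}{\operatorname{vol}(\Omega+\mathcal B)}\in[0,1]$$
is continuous. By Lemma 3.1, it vanishes exactly at the minimizers and
$$d_H(L(z),L(z'))\le C|t(z)-t(z')|^{2/(n+1)}.\tag{3.2}$$
Define
$$\varphi(x,z):=\max\Big\{\max_{|\theta|=1}\big(\langle\theta,x\rangle-\sigma_{L(z)}(\theta)\big),\,-t(z)\Big\}.$$
This function is bounded and is convex in $x$. It satisfies $\varphi(z,z)=0$, and $\varphi(x,z)<0$ if and only if $u(x)<u(z)$. By (3.2),
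$$|\varphi(x,z)-\varphi(x,z')|\le C|t(z)-t(z')|^{2/(n+1)}.\tag{3.3}$$

*Step 2: an injection into $\mathbb R^{2n+1}$.* Take $\gamma=(\rho,\tilde\gamma):[0,1]\to\mathbb R\times\mathbb R^{n+1}$ from Lemma 3.2 with $d=n+1$. We store $\rho$ as a distance, so that it needs no coordinate of its own.

The Steiner point $\operatorname{st}(L)$ lies in the relative interior of $L$ and is a Lipschitz function of $L$; see [15]. Put
$$L^-(z):=(1-t(z))L(z)+t(z)\operatorname{st}(L(z)).$$
Then (3.2) also holds for $L^-$. Let $p(z)$ be the point of $L^-(z)$ nearest to $z$, so that $|z-p(z)|\le t(z)$. If $t(z)>0$, then $L^-(z)\subseteq\operatorname{int}L(z)$, so $p(z)\ne z$. In this case set
$$q(z):=p(z)+\rho(t(z))\frac{z-p(z)}{|z-p(z)|}.$$
If $t(z)=0$, set $q(z):=z$. The map $q$ is continuous; at minimizers this follows from $|q(z)-z|\le t(z)+\rho(t(z))$.

Let $F(z):=(q(z),\tilde\gamma(t(z)))\in\mathbb R^{2n+1}$. Since $\operatorname{dist}(q(z),L^-(z))=\rho(t(z))$, we have
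$$|\rho(t(z))-\rho(t(z'))|\le|q(z)-q(z')|+C|t(z)-t(z')|^{2/(n+1)},$$
where $C$ does not depend on $\Lambda$. It follows that
$$|F(z)-F(z')|\ge(\Lambda-C)|t(z)-t(z')|^{1/(n+1)}.$$
For large $\Lambda$, (3.3) now gives
$$|\varphi(x,z)-\varphi(x,z')|\le\tfrac12|F(z)-F(z')|^2.\tag{3.4}$$

Suppose $F(z)=F(z')$. Then $t(z)=t(z')$, so the two points have the same sets $L$ and $L^-$. If $t(z)=0$, then $z=z'$. Otherwise $p(z)$ and $p(z')$ both equal the projection of $q(z)=q(z')\notin L^-$ onto $L^-$. Thus $z$ and $z'$ are boundary points of $L$ on one ray from an interior point, and again $z=z'$. So $F$ is injective.

*Step 3: the model.* Put
$$h(x,w):=|w|^2+\sup_{z\in\Omega}\big(\varphi(x,z)-\tfrac12|w-F(z)|^2\big).$$
This function is finite, and $h-\frac12|w|^2$ is a supremum of jointly convex functions. By (3.4), $h(x,F(z))=|F(z)|^2+\varphi(x,z)$. Lemma 2.2 gives a model with $2n+2$ objectives and $H(x,f(z))=\varphi(x,z)$. It represents $u$. □

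**Remark 3.1.** For $r$ such functions $u_1,\dots,u_r$, apply Step 3 to $\varphi=\max_i\varphi_i$ and $F(z)=(z,\gamma(t_1(z)),\dots,\gamma(t_r(z)))$. The weak Pareto relation of $(u_1,\dots,u_r)$ is then the relation $\prec_f$ of a model with $n+1+r(n+2)$ objectives. We do not claim that this number is optimal.

## 4. A LOWER BOUND FOR THE NUMBER OF OBJECTIVES

In this section $n\ge2$, and points of $\mathbb R^n$ are written $(v,s)$ with $v\in\mathbb R^{n-1}$.

### 4.1. Construction of the quasiconvex function

Let $\mathcal C$ be the Cantor set of numbers $t=\sum_{j\ge1}2\beta_j3^{-j}$ with digits $\beta_j\in\{0,1\}$. A *cylinder of depth $j$* is obtained by fixing the first $j$ digits. For $t\ne t'$, let $j(t,t')$ be the first position at which their digits differ. Put
$$i_j(t):=\sum_{l\le j}\beta_l2^{j-l},\qquad A(t):=\sum_{l\ge1}\beta_l2^{-l},$$
and
$$\omega_j:=j^{-6/5},\qquad b_j:=1+\big\lceil2^j(2^{-j}\omega_j)^{2/(n+1)}\big\rceil,\qquad\delta_j:=2^{-j}b_j.$$
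Since $n\ge2$, the ratio of $\delta_j$ to $(2^{-j}\omega_j)^{2/(n+1)}$ lies between $1$ and a constant. Consequently,
$$\sum_jb_j\delta_j^{(n-1)/2}\le C\sum_j\omega_j<\infty,\qquad\sqrt{\omega_j\delta_j}\ge j^{-1}2^{-j/(n+1)}.\tag{4.1}$$

For each residue $a$ modulo $b_j$, define the staircase
$$A_{j,a}(t):=2^{-j}\min\{i\ge i_j(t):i\equiv a\bmod b_j\}.$$
It is continuous and nondecreasing on $\mathcal C$, and $|A_{j,a}-A|\le\delta_j$. If $a$ and $a'$ are the residues of $i=i_j(t)$ and $i'=i_j(t')$, then
$$A_{j,a}(t')-A_{j,a}(t)+A_{j,a'}(t)-A_{j,a'}(t')=\begin{cases}\delta_j,&a\ne a',\\0,&a=a'.\end{cases}\tag{4.2}$$
Indeed, the left side is $2^{-j}$ times the sum of the least nonnegative residues of $i-i'$ and $i'-i$.

Choose cubes in $\mathbb R^{n-1}$ with disjoint interiors: a unit cube $Q_0$ and, for every pair $(j,a)$, a dyadic cube $Q_{j,a}$ with side in $[\sqrt{\delta_j},2\sqrt{\delta_j})$. Their total volume is finite by (4.1). Placing them in order of decreasing size, we can fit them into one large dyadic cube $Q_*$.

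By rescaling a fixed smooth bump, we obtain functions $\chi_0,\chi_{j,a}$ with values in $[0,1]$, supported in the interiors of the respective cubes, such that:

- $\chi_0=1$ on a smaller closed cube $Q\subset Q_0$;
- $\chi_{j,a}=1$ at the centre $v_{j,a}$ of $Q_{j,a}$, and $|\nabla^2\chi_{j,a}|\le C/\delta_j$.

Let $J$ be the set of positive squares, and let $(v_j)_{j\in J}$ be dense in $Q$. For $t\in\mathcal C$, define
$$A_0(v,t):=\sum_{j\in J}(2/5)^j\,i_j(t)\,|v-v_j|^2,$$
$$\Gamma(v,t):=A(t)+\chi_0(v)\big(A_0(v,t)-A(t)\big)+\sum_{j,a}\chi_{j,a}(v)\big(A_{j,a}(t)-A(t)\big).$$
For fixed $v$, this is a convex combination of nondecreasing functions of $t$. The supports are disjoint and $\delta_j\to0$, so $\Gamma$ is continuous. The partial sums have uniformly bounded gradients and Hessians in $v$. Hence $\nabla_v\Gamma$ exists and is bounded and Lipschitz in $v$, uniformly in $t$.

Extend $\Gamma$ in $t$, affinely across the gaps of $\mathcal C$ and constantly outside $[0,1]$. These properties persist. Fix $\varepsilon>0$ so small that, with
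$$G(v,t):=t+\varepsilon\Gamma(v,t),$$
all the functions $|v|^2-G(v,t)$ are strongly convex in $v$. Define $u(v,s)$ as the unique $t$ with $s=|v|^2-G(v,t)$.

Since $G$ increases in $t$ at rate at least $1$, the function $u$ is Lipschitz on bounded sets. The set $\{u\le t\}$ is the epigraph of a strongly convex function, and $\{u<t\}$ is its interior. So $u$ is strictly quasiconvex. Its level $t$ is parametrized by
$$X(v,t):=(v,|v|^2-G(v,t)).$$

We need two estimates on $Q$. Let $j=j(t,t')$. The difference $|i_l(t)-i_l(t')|$ is $0$ for $l<j$, is $1$ for $l=j$, and is at most $2^{l-j+1}$ for $l>j$. Also $|t-t'|\le3^{1-j}$. Hence, uniformly for $v\in Q$,
$$|G(v,t)-G(v,t')|\le C(2/5)^j.\tag{4.3}$$
The gaps between consecutive squares tend to infinity, so for $j\in J$ with $j\to\infty$ we have more precisely
$$|G(v,t)-G(v,t')|=\varepsilon(2/5)^j\big(|v-v_j|^2+o(1)\big).\tag{4.4}$$

### 4.2. Optimality of $2n+2$

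A plain volume count would leave a gap of one objective. The following lemma closes it.

**Lemma 4.1.** *Let $N\ge1$ and $c>0$, and let $\mathcal T$ be a dense subset of a cylinder. There is no bounded map $\psi:\mathcal T\to\mathbb R^N$ such that*
$$|\psi(t)-\psi(t')|\ge c\,j^{-1}2^{-j/N}\quad\text{whenever }t\ne t'\text{ and }j=j(t,t').$$

*Proof.* Suppose $\psi$ exists, and put $r_j=\frac c2j^{-1}2^{-j/N}$. For a subcylinder $I$ of depth $j$, let $V_I:=\psi(\mathcal T\cap I)+r_j\mathcal B$. This set is nonempty, bounded and open. If $I',I''$ are the two halves of $I$, then $V_{I'}$ and $V_{I''}$ are disjoint, and
$$V_I=(V_{I'}\cup V_{I''})+(r_j-r_{j+1})\mathcal B.$$
Let $R_j$ be the minimum of $(\operatorname{vol}V_I/\operatorname{vol}\mathcal B)^{1/N}$ over subcylinders of depth $j$. The Brunn–Minkowski inequality for open sets gives
$$R_j\ge2^{1/N}R_{j+1}+r_j-r_{j+1}.$$
Multiplying by $2^{j/N}$ and telescoping, we get $\sum_j2^{j/N}(r_j-r_{j+1})<\infty$. But the $j$-th term is at least $\frac c2(1-2^{-1/N})/j$, a contradiction. □

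**Theorem 4.1.** (Lower bound) *Let $n\ge2$ and let $\Omega$ be bounded. There is a Lipschitz, strictly quasiconvex function on $\Omega$ such that every model representing it has at least $2n+2$ objectives.*

*Proof.* After an affine change of variables, $\Omega$ contains the compact set $X(Q_*\times[0,1])$. Let a model with $m$ objectives represent the function $u$ constructed above. After a linear change in $\mathbb R^m$, we have $k=e_m$. Write $f=(w,\tau)$ with $w:\Omega\to\mathbb R^{m-1}$.

*Step 1: for $t\in\mathcal C$, the map $w$ is injective on $X(Q,t)$.* Suppose $x=X(v,t)$ and $x'=X(v',t)$, with $v,v'\in Q$, satisfy $w(x)=w(x')$. Neither point dominates the other, so (C2) forces $f(x)=f(x')=:\xi$. Therefore $H(x,\cdot)=H(x',\cdot)$.

Let $t_j$ be $t$ with its $j$-th digit changed. Put $x_j=X(v,t_j)$, $x_j'=X(v',t_j)$ and $\xi_j=f(x_j)$. These converge to $x$, $x'$ and $\xi$. The function $H$ is Lipschitz near both $(x,\xi)$ and $(x',\xi)$. The points $x_j$ and $x_j'$ lie on the boundary of $\{H(\cdot,\xi_j)<0\}=\Omega\cap\{u<t_j\}$. Thus, for large $j$,
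$$H(x_j,\xi_j)=H(x_j',\xi_j)=0,\qquad|H(x,\xi_j)|\le C|x-x_j|.$$

Fix a small $\eta>0$. Then $H(x'+\eta e_n,\xi)<0=H(x',\xi)$. For large $j$, the convex function $s\mapsto H(x'+se_n,\xi_j)$ therefore has slope at most $-c$ between $0$ and $\eta$. Write $x_j'=x'+s_je_n$, where $s_j\ne0$ and $s_j\to0$. By convexity, the slope between $0$ and $s_j$ is also at most $-c$. Hence
$$c|x'-x_j'|\le|H(x',\xi_j)|=|H(x,\xi_j)|\le C|x-x_j|.$$
By (4.4), $c|v'-v_j|^2\le C|v-v_j|^2+o(1)$ for $j\in J$. Passing to a subsequence with $v_j\to v$ gives $v'=v$.

*Step 2: a point on each level.* By Step 1, $w(X(Q,t))$ is homeomorphic to an $(n-1)$-cube. In any Euclidean space, the points with at most $n-2$ rational coordinates form a set of topological dimension at most $n-2$; see [10]. So we can choose $z_t\in X(Q,t)$ such that $w(z_t)$ has at least $n-1$ rational coordinates. In particular, $m\ge n$. Put $\xi_t:=f(z_t)$. The section of $\mathcal U$ at $\xi_t$ is $\Omega\cap\{u<t\}$.

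*Step 3: a monotonicity inequality.* For $v\in Q_*$ and $t\in\mathcal C$, let $\nu=(2v-\nabla_vG(v,t),-1)$, an outer normal of $\{u\le t\}$ at $X(v,t)$. The function
$$S(\xi):=\sup\{\langle\nu,x\rangle:(x,\xi)\in\mathcal U\}$$
is concave on the projection of $\mathcal U$ to $\mathbb R^m$, which is open and convex. It is bounded there, uniformly in $v$. It therefore has a supergradient $\ell_{t,v}$ at $\xi_t$, and these supergradients are bounded in $v$ for fixed $t$. Since $S(\xi_t)=\langle\nu,X(v,t)\rangle$ and $S(\xi_{t'})\ge\langle\nu,X(v,t')\rangle$, we obtain
$$\langle\ell_{t,v},\xi_{t'}-\xi_t\rangle\ge G(v,t')-G(v,t)\qquad(t'\in\mathcal C).\tag{4.5}$$

Let $a_l(t)$ be the residue of $i_l(t)$ modulo $b_l$, and put $\ell_t:=\sum_l\omega_l\,\ell_{t,v_{l,a_l(t)}}$. Recall that $G(v_{l,a},t)=t+\varepsilon A_{l,a}(t)$. Sum (4.5) with these weights, and add the same inequality with $t$ and $t'$ exchanged. By (4.2), every index $l$ contributes a nonnegative amount. At $j=j(t,t')$ the residues differ, because $|i_j(t)-i_j(t')|=1$ and $b_j\ge2$. Hence
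$$\langle\ell_t-\ell_{t'},\xi_{t'}-\xi_t\rangle\ge\varepsilon\omega_j\delta_j.\tag{4.6}$$

*Step 4: a functional that adjusts the last coordinate.* Let $(p_t,-\ell_t^0)$ be a subgradient of $H$ at $(z_t,\xi_t)$. The translation formula gives $\langle\ell_t^0,e_m\rangle=1$. For $(x,\xi)\in\operatorname{cl}\mathcal U$, we have $\langle\ell_t^0,\xi-\xi_t\rangle\ge\langle p_t,x-z_t\rangle$. Write $z_t=X(v,t)$ with $v\in Q$, and take $(x,\xi)=(X(v,t'),\xi_{t'})$. By (4.3), there is a constant $C_t$ with
$$\langle\ell_t^0,\xi_{t'}-\xi_t\rangle\ge-C_t(2/5)^{j(t,t')}\qquad(t'\in\mathcal C\setminus\{t\}).\tag{4.7}$$

*Step 5: counting coordinates.* The set $\mathcal C$ is a countable union of sets on each of which:

- the same $n-1$ coordinates of $w(z_t)$ take fixed rational values;
- $|\xi_t|$, $|\ell_t|$, $|\ell_t^0|$ and $C_t$ are bounded by one integer $R$.

By Baire's theorem, one of these sets contains a dense subset $\mathcal T$ of a cylinder. For $t\in\mathcal T$, put
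$$\tilde\ell_t:=\ell_t+(R-\langle\ell_t,e_m\rangle)\ell_t^0.$$
The coefficient of $\ell^0_t$ lies in $[0,2R]$, and the last coordinate of $\tilde\ell_t$ is $R$. By (4.6) and (4.7), with $j=j(t,t')$,
$$\langle\tilde\ell_t-\tilde\ell_{t'},\xi_{t'}-\xi_t\rangle\ge\varepsilon\omega_j\delta_j-4R^2(2/5)^j\ge\tfrac\varepsilon2\omega_j\delta_j.$$
The last inequality holds after shrinking the cylinder, by (4.1) and $2/5<2^{-2/3}$.

In this inner product, the last coordinate and the $n-1$ fixed coordinates contribute nothing. Let $\psi(t)\in\mathbb R^{m-n}$ consist of the remaining coordinates of $\xi_t-\tilde\ell_t$; this is Minty's change of variables. The map $\psi$ is bounded. From $|a+b|^2\ge4\langle a,b\rangle$ and (4.1), we get
$$|\psi(t)-\psi(t')|\ge\sqrt{2\varepsilon}\,j^{-1}2^{-j/(n+1)}.$$
If $m-n\le n+1$, we may regard $\psi$ as a map into $\mathbb R^{n+1}$, contrary to Lemma 4.1. Thus $m\ge2n+2$. □

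## 5. DUALITY FOR QUASICONVEX FUNCTIONS AND CONVEX PREFERENCES

Let $D$ be a closed convex cone in a finite-dimensional space, and let $g$ be $D$-convex on $\Omega$. Put $\mathcal S:=\{x\in\Omega:g(x)\in-D\}$. Slater's condition means that $g(x)\in-\operatorname{int}D$ for some $x\in\Omega$. The dual feasible set of [3] is
$$\mathcal S_D:=\{\xi:\exists\,\mu\in D^*\ \forall x\in\Omega,\ T_\xi(f(x))+\langle\mu,g(x)\rangle\ge0\}.$$

### 5.1. Dual feasibility and lower bounds

Call a model *dual exact* for $u$ if, for all constraints satisfying Slater's condition and all $z\in\Omega$,
$$f(z)\in\mathcal S_D\iff u(z)\le\inf_{\mathcal S}u.$$

**Corollary 5.1.** *If $\Omega$ is bounded, every continuous semistrictly quasiconvex function on $\Omega$ has a dual exact model with $2n+2$ objectives. For $n\ge2$, the function of Theorem 4.1 has none with fewer.*

*Proof.* In the model of Theorem 3.1, $H(\cdot,f(z))$ is finite and convex. By the scalar Lagrange multiplier theorem, $f(z)\in\mathcal S_D$ if and only if this function is nonnegative on $\mathcal S$. That is equivalent to $u(z)\le\inf_{\mathcal S}u$.

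Conversely, we show that any dual exact model represents $u$. Fix $z$, and put $P=\{x:x\prec_fz\}$ and $P'=\{u<u(z)\}$. Consider closed balls $\mathcal S\subset\Omega$ given by $g(x)=|x-a|^2-r^2$ and $D=\mathbb R_+$. If $\mathcal S$ meets $P$, then $f(z)\notin\mathcal S_D$.

If $\mathcal S$ misses $\operatorname{cl}P$, then $f(z)\in\mathcal S_D$. This follows from the multiplier theorem when $\operatorname{int}\mathcal S$ meets the domain of $H(\cdot,f(z))$. Otherwise $g\ge0$ on that domain and $g\ge c$ on $P$. The function $H(\cdot,f(z))$ has a subgradient at $z$, so it is bounded below on $\Omega$, and any large multiplier works.

Dual exactness, applied to small balls, now gives $P\subseteq\operatorname{cl}P'$ and $P'\subseteq\operatorname{cl}P$. Both sets are open and convex, so $P=P'$. Theorem 4.1 completes the proof. □

### 5.2. Models that preserve only the solutions

A *convex preference* is a relation $\prec$ on $\Omega$ with open graph such that each $P(z):=\{x:x\prec z\}$ is convex and, if nonempty, has $z$ as a boundary point. Transitivity is not assumed. By Lemma 2.1, the relation $\prec_f$ of every model is a convex preference.

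A model *preserves the solutions* of $\prec$ if, on every convex $\mathcal S\subseteq\Omega$, its weakly nondominated solutions are exactly the points $z\in\mathcal S$ with $P(z)\cap\mathcal S=\emptyset$.

The next proof uses the normal operator of quasiconvex analysis [4]. It is close in spirit to the representation of continuous maps by parametric convex programs in [2].

**Theorem 5.1.** *Every convex preference on $\Omega$ has a solution-preserving model with the $n+1$ objectives $f(x)=(x,|x|^2)$. Some convex preference on $\Omega$ has no solution-preserving model with $n$ or fewer objectives.*

*Proof.* Put $N(z):=\{p:|p|=1,\ \langle p,x-z\rangle\le0\ \forall x\in P(z)\}$. These sets are nonempty by separation. The graph of $N$ is closed in $\Omega\times\mathbb R^n$, because $\prec$ is open. We have
$$[z,x]\cap P(z)\ne\emptyset\iff\max_{p\in N(z)}\langle p,x-z\rangle<0.\tag{5.1}$$
Indeed, both sides fail if $P(z)=\emptyset$. Otherwise, by separation, both say that $x-z$ lies in the open convex cone $\bigcup_{s>0}s(P(z)-z)$.

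Apply Lemma 2.2 with $F(x)=x$ and
$$h(x,w):=|w|^2+\sup_{z'\in\Omega,\ p\in N(z')}\big(\langle p,x-w\rangle-\tfrac12|w-z'|^2\big).$$
In the resulting model,
$$H(x,f(z))=\sup_{z'\in\Omega,\ p\in N(z')}\big(\langle p,x-z\rangle-\tfrac12|z-z'|^2\big).$$
If $H(\cdot,f(z))$ is negative somewhere on $[z,x]$, taking $z'=z$ gives the right side of (5.1).

Conversely, assume the right side of (5.1). Since $N$ has a closed graph, there are $r,\eta>0$ such that $\langle p,x-z\rangle\le-\eta$ whenever $|z'-z|\le r$ and $p\in N(z')$. For small $s>0$, therefore,
$$H(z+s(x-z),f(z))\le\max\{-s\eta,\ s|x-z|-r^2/2\}<0.$$
So a segment starting at $z$ contains a point dominating $z$ for $\prec$ exactly when it does so for $\prec_f$. This proves the first assertion.

For the second, we may assume $\operatorname{cl}(2\mathcal B)\subset\Omega$. Let $x\prec z$ mean $\langle z,x-z\rangle>0$. Suppose a model with $m\le n$ objectives preserves the solutions, and choose coordinates with $k=e_m$ and $f=(w,\tau)$. By the Borsuk–Ulam theorem, there is a unit vector $z$ with $w(z)=w(-z)$ and $\tau(z)\ge\tau(-z)$. Then $H(-z,f(z))\le0$. The point $z$ is not a solution on $[z,2z]$, so $H(sz,f(z))<0$ for some $s\in(1,2]$. Convexity gives $H(z,f(z))<0$, contrary to Lemma 2.1. □

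In this model $H$ is finite, so the duality theorems [3, Theorems 4.1 and 4.2] apply under Slater's condition. For any convex preference, a point $\bar x\in\mathcal S$ is thus undominated in $\mathcal S$ if and only if $f(\bar x)\in\mathcal S_D$.

## 6. CONCLUSION

After a change of model, the duality theory of [3] covers the solutions of every convex preference, and $n+1$ continuous objectives is the exact worst-case cost. For continuous semistrictly quasiconvex functions on bounded domains, it also reproduces the entire order and all lower bounds. The exact worst-case cost of this is $2n+2$ continuous objectives when $n\ge2$.

Our structures satisfy (C1)–(C3), but we have not made them continuous or transitive on the whole objective space. We leave open the cost of such additional requirements, and the optimal number of objectives for several quasiconvex criteria.
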